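\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bN}{\boldsymbol N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\PoE}{\mathrm{PoE}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Counting Allocations: The Exact Price of Limited Adaptivity\\ in Fixed-Budget Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-budget best-arm identification algorithm divides its observations among $K$ arms, and it adapts by letting this allocation depend on the data. For Gaussian arms, Khair and Komiyama showed that Successive Rejects (SR) with a well-chosen fixed schedule attains at least $11/12$ of the optimal $H_1$-normalized error exponent $R_K^\star$. Their algorithm still chooses among $K!/2$ allocations. We determine how far this adaptivity can be reduced. Let $R_K(b)$ be the best normalized exponent among algorithms that can end with at most $e^b$ allocations. For unit variance, as $b\to\infty$ with $b=O(K)$, we prove
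\[
 \frac1{R_K(b)}=\frac1{R_K^\star}+(1+o(1))\,\phi\!\left(\frac bK\right),
 \qquad
 \phi\bigl(x-\log(1-x)\bigr)=\frac{4(1-x)}x+2\log x .
\]
In particular $1/R_K(b)\sim2\log K+8K/b$, and $b=(44+o(1))K/\log K$ is necessary and sufficient for the fraction $11/12$. To first order, the lower bound also holds when $b$ is the mutual information between the ranking of the arms and the allocation. The upper bound comes from a version of SR that picks its survivors from a covering design. Algorithms whose set of allocations is symmetric in the arms, including SR and Sequential Halving under any schedule, need more adaptivity by an unbounded factor to reach a given fraction of $R_K^\star$.
\end{abstract}

\section{Introduction}

In fixed-budget best-arm identification, a forecaster takes $T$ noisy measurements of $K$ arms and then names the arm that it believes has the largest mean. Adapting the measurements to the data is valuable. For unit-variance Gaussian arms, the worst-instance error exponent normalized by the complexity $H_1$ is $1/(4K)$ under uniform sampling, and about $1/(2\log K)$ under the best adaptive algorithm.

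Successive Rejects (SR; \citealp{audibert}) adapts in a restricted way. Its phase lengths are fixed, and the data decide only which arm leaves after each phase. \citet{khair} proved that this restriction costs little. Their schedule, $H_1$-SR, attains at least $11/12$ of the optimal normalized rate, and the fraction tends to one as $K$ grows.

This leaves little room to improve the rate, but it may leave much room to reduce the adaptivity. The arms can be eliminated in any order, so SR must be prepared to carry out any of $K!/2$ allocations. Uniform sampling needs one. How many allocations does a nearly optimal rate require, and what is the best rate when fewer are available?

We answer both questions with sharp constants. First we bound how many rankings of the arms a single allocation can accommodate, which gives a converse for all algorithms. Next we enlarge the class of SR-type algorithms by allowing them to keep some arms that look poor, because a less selective survivor set can be chosen from a shorter list. Both steps lead to the same balancing problem, and its solution is the trade-off curve.

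\subsection{How should we measure adaptivity?}

We call the set of final count vectors that an algorithm can produce its \emph{menu}. The algorithm is \emph{$b$-adaptive} if its menu has at most $e^b$ elements. The menu is the list of designs that an experimenter must be ready to run. If a remote site takes the samples on instruction, the logarithm of the menu size is also a lower bound on the worst-case length of the instructions, in nats.

Nothing else is restricted. The algorithm sees exact rewards, may react after every pull, and may use all its data in the recommendation. Internal randomness is free.

\subsection{Contributions}

We state the results for the \emph{cost} of an algorithm, the reciprocal of its normalized rate.
\begin{itemize}
\item \textbf{A converse for every algorithm.} The cost of a $b$-adaptive algorithm exceeds the unrestricted optimum by at least $(1-o(1))\phi(b/K)$, for an explicit function $\phi$ (Theorem~\ref{thm:lower}). Up to an additive constant, the same bound holds for mutual information, so it also applies to algorithms with unbounded menus (Theorem~\ref{thm:mi}).
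\item \textbf{A matching algorithm.} Coded SR uses a deterministic schedule and comes within an additive $1.15+o(\phi(b/K))$ of this bound. A change to its last stage removes the constant (Theorem~\ref{thm:main}).
\item \textbf{Comparison with $H_1$-SR.} A fraction $\rho\in(0,1)$ of the optimal rate takes $(1+o(1))\frac{4\rho}{1-\rho}\frac K{\log K}$ nats, whereas $H_1$-SR uses about $K\log K$ (Corollary~\ref{cor:first}). Symmetric menus need $\Omega(K\log\log K/\log K)$ nats (Proposition~\ref{prop:sym}).
\end{itemize}

\subsection{Related work}

\paragraph{Minimax rates.}
\citet{carpentier} showed that a factor $\log K$ is unavoidable with a fixed budget. \citet{komiyama22} formulated the normalized minimax rate, and \citet{komiyama26} attained it up to a constant without knowing the horizon. The closest work is that of \citet{khair}, who locate the optimal cost within an additive constant. We use their bounds and their rejection inequality. Our hard instances have widely separated gaps and promote one arm at a time, as in \citet{goldberger}; \citet{khair} use a similar hierarchy. These converses examine one ranking of the arms. Ours counts the rankings that can share an allocation.

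\paragraph{Limited adaptivity and information.}
Adaptivity in identification is usually measured in rounds \citep{agarwal,tao}, which leaves the number of choices in each round unrestricted. Other work limits the communication between agents \citep{karpov} or quantizes the rewards \citep{luong}. Counting contingency plans is familiar in robust optimization \citep{bertsimas}.

The nearest information bound is due to \citet{huang}. They show that near-minimax \emph{regret} forces the sampling profile to carry $\Omega(K)$ bits about the instance, and they deduce a trade-off between memory and batches that is tight up to logarithmic factors. Like them, we restrict a change of measure to an event on which an arm is rarely sampled. We treat error exponents, for which $o(K)$ bits turn out to suffice, and we obtain the whole curve with its constants. We know of no earlier lower bound of this kind for fixed-budget identification. Our pairing of a counting converse with nested coverings follows the pattern of successive refinement in source coding \citep{equitz}.

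\section{From arbitrary menus to a coded rejection schedule}

\subsection{Model and cost of an algorithm}

Arm $i\in[K]$ has an independent stream of i.i.d.\ $N(P_i,1)$ rewards, and $\overline Q_{i,n}$ is the mean of the first $n$ of them. A common variance $\sigma^2$ would divide every rate below by $\sigma^2$. An \emph{instance} is a vector $\bP\in\R^K$ with a unique best arm $i^\star$. Given the horizon $T$ and an independent random seed, an algorithm $\cA$ makes at most $T$ sequential pulls and recommends an arm $J(T)$. Its final counts are $\bN(T)=(N_1(T),\ldots,N_K(T))$. With $\PoE_\cA(\bP)=\Prob_{\bP}(J(T)\ne i^\star)$, put
\[
 H_1(\bP)=\sum_{i\ne i^\star}\frac1{(P_{i^\star}-P_i)^2},\quad
 E_\cA(\bP)=\liminf_{T\to\infty}\frac{-\log\PoE_\cA(\bP)}T,\quad
 R_\cA=\inf_{\bP}H_1(\bP)E_\cA(\bP).
\]

For a given horizon and seed, the menu is the set of values of $\bN(T)$ over all reward sequences. An algorithm is $b$-adaptive if each of its menus has at most $e^b$ elements. Let $R_K(b)$ be the supremum of $R_\cA$ over these algorithms, and let $R_K^\star=R_K(\infty)$. The optimal costs are
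\[
 C_K(b)=1/R_K(b),\qquad C_K=1/R_K^\star .
\]

For $s\ge2$, write
\[
 c_s=\frac2{s-1},\qquad a_s=\frac2{s-1}+\frac2{(s-1)^2},
\]
and let $h_n=\sum_{j\le n}1/j$. We use two results of \citet[Corollary~5 and Lemma~7]{khair}. The first is
\begin{equation}\label{eq:sandwich}
 B_K\le C_K\le D_K=4+\sum_{s=2}^Ka_s,
\end{equation}
where $B_2=8$ and $B_K=43/7+2h_{K-1}$ for $K\ge3$. Here $D_K$ is the cost of $H_1$-SR. It follows that $C_K=2\log K+O(1)$ and $D_K-C_K<\pi^2/3-15/7<1.148$. The second result holds for all independent $1$-sub-Gaussian rewards. For a fixed count $n\ge1$ and a fixed set $A$ of $\ell\ge1$ suboptimal arms,
\begin{equation}\label{eq:joint}
 \Prob\bigl(\overline Q_{i,n}\ge\overline Q_{i^\star,n}\text{ for all }i\in A\bigr)
 \le\exp\left(-\frac n{a_{\ell+1}H_1(\bP)}\right).
\end{equation}
Applying it with $\ell=1$ to uniform sampling shows that $C_K(b)\le4K$ for all $b\ge0$.

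The trade-off curve $\phi:(0,\infty)\to(0,\infty)$ is the decreasing function defined by
\begin{equation}\label{eq:phi}
 \phi(\beta(x))=g(x),\qquad \beta(x)=x-\log(1-x),\qquad
 g(x)=\frac{4(1-x)}x+2\log x\qquad(0<x<1).
\end{equation}
It satisfies $\phi(y)\sim8/y$ as $y\downarrow0$. Unless stated otherwise, limits in $K$ and $b$ are taken along an arbitrary sequence of pairs $(K,b)$ such that
\begin{equation}\label{eq:regime}
 b\to\infty\quad\text{and}\quad b/K\text{ is bounded}.
\end{equation}
Then $x=\beta^{-1}(b/K)$ stays away from $1$. The elementary bounds $2x\le\beta(x)\le2x/(1-x)$ and $2(1-x)/x\le g(x)\le4/x$ give
\begin{equation}\label{eq:orders}
 Kx=\Theta(b),\qquad \phi(b/K)=\Theta(1/x).
\end{equation}
In particular, $\phi(b/K)$ stays away from zero.

\subsection{A counting bound for every algorithm}

\begin{theorem}[Cost lower bound]\label{thm:lower}
Under \eqref{eq:regime}, $C_K(b)\ge C_K+(1-o(1))\phi(b/K)$.
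\end{theorem}

When the gaps are widely separated, an algorithm of rate $r$ must give the arm of rank $s$ at least about $rc_sT$ pulls. A small menu contains an allocation that meets these requirements for many rankings at once, and such an allocation must oversample many arms. Appendices~\ref{app:measure}--\ref{app:reduction} quantify this waste and show that it adds to the optimal cost, without using the value of that cost. Appendix~\ref{app:final} completes the proof.

Theorem~\ref{thm:lower} applies, for example, to algorithms with $B$ batches and $W$ bits of memory in the model of \citet{huang}. Their pulls are determined by the seed and $B-1$ memory states, so they are $(B-1)W\log2$-adaptive.

The menus of tracking algorithms can grow with $T$. The next result covers them too, by measuring the mutual information $I$, in nats, between the ranking and the allocation. For a $b$-adaptive algorithm this information is at most $b$.

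\begin{theorem}[Information in the allocation]\label{thm:mi}
Under \eqref{eq:regime}, there is $w=(1-o(1))\phi(b/K)$ with the following property. For every algorithm with $1/R_\cA<2h_{K-1}+w$ there is an instance such that, when its arms are relabeled by a uniformly random permutation $\Pi$,
\[
 \liminf_{T\to\infty}I\bigl(\Pi;\bN(T)\bigr)\ge b.
\]
\end{theorem}

The proof is in Appendix~\ref{app:count}.

\subsection{The class of coded SR algorithms}

A \emph{$(\nu,\nu',\ell)$ covering design} is a list of $\nu'$-subsets of a $\nu$-set, called blocks, such that every $\ell$-subset lies in some block. As an example, cut the set into $2\ell$ equal cells and list all unions of $\ell$ cells. With this design, $2\ell$ bits suffice to halve the set while keeping any $\ell$ chosen elements, however large $\nu$ is.

The standard random construction \citep{erdos} gives a design with at most
\begin{equation}\label{eq:cover}
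 (\nu+1)\binom\nu\ell\Big/\binom{\nu'}\ell
\end{equation}
blocks. Indeed, $\lceil\nu\binom\nu\ell/\binom{\nu'}\ell\rceil$ independent uniform blocks miss a given $\ell$-subset with probability at most $e^{-\nu}$, and there are at most $2^\nu$ subsets.

A \emph{plan} consists of survivor numbers $K=\nu_0>\nu_1>\cdots>\nu_m$ and leader numbers $\ell_1>\cdots>\ell_m\ge1$, with $\ell_k\le\nu_k$ and $\ell_m=\nu_m$. We say that it \emph{ends at} $L=\nu_m$. For each phase $k$, fix a $(\nu_{k-1},\nu_k,\ell_k)$ design satisfying \eqref{eq:cover}, and identify its ground set with the current survivors in label order. Algorithm~\ref{alg:csr} keeps a block that contains the $\ell_k$ empirical leaders. We call the other $\nu_k-\ell_k$ arms of that block \emph{passengers}. The plan $\nu_k=\ell_k=K-k$, for $1\le k<K$, has no passengers and gives $H_1$-SR, up to rounding.

\begin{algorithm}[ht]
\caption{Coded Successive Rejects}\label{alg:csr}
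\begin{algorithmic}[1]
\Require A plan with its covering designs; a sampling unit $\tau>0$
\State $A_0\gets[K]$
\For{$k=1,\ldots,m$}
 \State Bring every arm of $A_{k-1}$ to $n_k=\lceil\tau a_{\ell_k+1}\rceil$ pulls in total
 \State Find the $\ell_k$ arms of $A_{k-1}$ with the largest $\overline Q_{i,n_k}$, breaking ties by label
 \State $A_k\gets$ the first block of the $k$th design that contains these arms
\EndFor
\State \Return $A_m$
\end{algorithmic}
\end{algorithm}

\subsection{How the plan controls error and adaptivity}

Two numbers summarize a plan:
\[
 U=\sum_{k=1}^m(\nu_{k-1}-\nu_k)\,a_{\ell_k+1},\qquad
 V=\sum_{k=1}^m\log\left[(K+1)\binom{\nu_{k-1}}{\ell_k}\Big/\binom{\nu_k}{\ell_k}\right].
\]
The rejected arms receive at most $\tau U+K-L$ pulls in total. The chosen blocks determine the whole sequence of pulls, so this sequence takes at most $e^V$ values.

If phase $k$ rejects the best arm, then $\ell_k$ other arms have $\overline Q_{i,n_k}\ge\overline Q_{i^\star,n_k}$. The numbers $\ell_k$ are distinct, so a union bound over phases and sets uses each set of suboptimal arms at most once. By \eqref{eq:joint},
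\begin{equation}\label{eq:lost}
 \Prob(i^\star\notin A_m)\le2^{K-1}e^{-\tau/H_1(\bP)}.
\end{equation}

\begin{proposition}[Finite-budget guarantee]\label{prop:finite}
Take a plan that ends at $1$, a horizon $T>K$, and $\tau=(T-K)/(U+4)$. Recommending the last survivor gives a deterministic $V$-adaptive algorithm that, for independent $1$-sub-Gaussian rewards, satisfies
\[
 \PoE(\bP)\le2^{K-1}\exp\left(-\frac{T-K}{(U+4)H_1(\bP)}\right).
\]
For every $K'\ge K$, the same plan gives a deterministic $V$-adaptive algorithm for $K'$ arms with cost at most $\lceil K'/K\rceil(U+4)$.
\end{proposition}

\begin{proof}
The last survivor has $\lceil4\tau\rceil$ pulls, so the budget is respected, and \eqref{eq:lost} is the first claim.

For the second, split the $K'$ arms into $K$ nonempty groups of size at most $\lceil K'/K\rceil$ and run the plan on the groups. To pull a group, pull each member. Score a group by its largest empirical mean, and recommend the empirically best member of the last group. This takes at most $\lceil K'/K\rceil(\tau(U+4)+K)$ pulls. If phase $k$ rejects the group of $i^\star$, then $\ell_k$ other arms again have $\overline Q_{i,n_k}\ge\overline Q_{i^\star,n_k}$. If $i^\star$ loses within the last group, the same holds with $k=m$, since $\ell_m=1$. The error is therefore at most $2^{K'-1}e^{-\tau/H_1(\bP)}$.
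\end{proof}

\subsection{Balancing passengers against adaptivity}\label{sec:balance}

An informal calculation suggests the right plan. Suppose that $\xi(s)$ passengers are present when there are $s$ leaders. They add about $\sum_s2\xi(s)/s^2$ to the cost, while $V$ is about $\sum_s\log((K-s)/\xi(s))$. Minimizing one sum with the other held fixed gives
\[
 \xi(s)=\min\{K-s,\ \kappa s^2\}
\]
for a multiplier $\kappa$. If the two branches meet at $s=xK$, the sums are about $g(x)$ and $K\beta(x)$. This is the curve \eqref{eq:phi}.

We now define the plan precisely. Fix $L\ge1$ and put
\[
 x=\beta^{-1}(b/K),\qquad \ell_0=\lfloor(1-b^{-1/4})xK\rfloor,\qquad
 \kappa=\frac{K-\ell_0}{\ell_0^2},\qquad\varepsilon=b^{-1/2}.
\]
By \eqref{eq:orders}, $\ell_0\to\infty$. Starting from $L$, iterate $\ell\mapsto\min\{\ell_0,\ell+\lceil\varepsilon\ell\rceil\}$ until it reaches $\ell_0$, and list the values as $\ell_0>\ell_1>\cdots>\ell_m=L$. Set
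\begin{equation}\label{eq:plan}
 \nu_k=\ell_k+\xi(\ell_k),\qquad \xi(L)=0,\qquad\xi(s)=\lfloor\kappa s^2\rfloor\quad(L<s\le\ell_0).
\end{equation}
Then $\nu_0=K$ and $\nu_m=L$.

\begin{proposition}[The balanced plan]\label{prop:plan}
Fix $L\ge1$. Under \eqref{eq:regime} with $b\ge K^{1/3}$, the plan \eqref{eq:plan} satisfies
\[
 b-V\to\infty,\qquad U\le\sum_{s=L+1}^Ka_s+(1+o(1))\phi(b/K).
\]
\end{proposition}

Appendix~\ref{app:plan} gives the proof. Smaller values of $b$ are handled by grouping the arms, as in Proposition~\ref{prop:finite}.

\subsection{Optimality among all algorithms}

With $L=1$, the balanced plan has cost at most $D_K+(1+o(1))\phi(b/K)$. Its remaining distance from Theorem~\ref{thm:lower} is the bounded gap $D_K-C_K$ inherited from $H_1$-SR. To remove it, we stop at a large constant number $L$ of survivors and pass them, together with their samples, to a nearly optimal $L$-armed algorithm (Appendix~\ref{app:finish}).

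\begin{theorem}[Exact price of limited adaptivity]\label{thm:main}
Under \eqref{eq:regime},
\[
 C_K(b)=C_K+(1+o(1))\phi(b/K).
\]
The deterministic algorithms of Proposition~\ref{prop:finite} include a $b$-adaptive one with cost at most $D_K+(1+o(1))\phi(b/K)$.
\end{theorem}

For example, allowing one, two, or four bits of adaptivity per arm raises the optimal cost by about $6.39$, $1.97$, or $0.37$ in the limit.

\section{Coded SR versus $H_1$-SR}

\subsection{Sharp comparison of adaptivity}

\begin{corollary}[Adaptivity needed for a given rate]\label{cor:first}
\leavevmode
\begin{enumerate}
\item[(i)] As $K,b\to\infty$ in any manner, $C_K(b)=(1+o(1))(2\log K+8K/b)$.
\item[(ii)] For fixed $\rho\in(0,1)$,
\[
 \inf\{b:R_K(b)\ge\rho R_K^\star\}=(1+o(1))\frac{4\rho}{1-\rho}\cdot\frac K{\log K}.
\]
\item[(iii)] For large $K$, a $b$-adaptive algorithm whose rate is at least that of $H_1$-SR has $b>1.79K$.
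\end{enumerate}
\end{corollary}

At large horizons, both original SR and $H_1$-SR use $\log(K!/2)\sim K\log K$ nats. By part~(ii), the fraction $11/12$ is available with $(44+o(1))K/\log K$ nats and no fewer. The limiting fraction $1/4$ of original SR \citep{khair} takes $(4/3+o(1))K/\log K$ nats. A fraction tending to one is possible exactly when $b\log K/K\to\infty$.

These savings cannot be obtained by changing the schedule alone. An elimination rule that keeps a predetermined number of empirical leaders, and no other arms, can assign its final counts to the arms in any order. Its menu is therefore closed under permutations of the coordinates. This includes SR, Sequential Halving \citep{karnin}, and the general schedules of \citet{shahrampour}.

\begin{proposition}[Symmetric menus]\label{prop:sym}
If a $b$-adaptive algorithm has rate $R>0$ and all its menus are closed under permutations of the coordinates, then $b\ge(KR-1)\log(1/R)$.
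\end{proposition}

To attain a fixed fraction $\rho$ of $R_K^\star$, such an algorithm needs at least $(\rho/2-o(1))K\log\log K/\log K$ nats. This exceeds the optimum by a factor of order at least $\log\log K$. The proof is in Appendix~\ref{app:count}.

\subsection{Intuition on the constant $8$}

Suppose that $b\ll K$. While passengers outnumber leaders, the number of survivors is nearly proportional to $s^2$. Reducing the number of leaders from $s$ to $s-1$ then shrinks the survivor set by a factor of about $1-2/s$. A random block of that size contains all the leaders with probability about $e^{-2}$, so each such step uses two nats. The plan can therefore start with about $b/2$ leaders.

With $b/2$ leaders, the first checkpoint gives each arm about $4\tau/b$ pulls, at a cost of $4K/b$. Carrying the passengers through the later phases costs the same amount again. Together they give $8K/b$.

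\section{Conclusion and limitations}

Restricting an algorithm to $e^b$ allocations raises the optimal cost by $(1+o(1))\phi(b/K)$. A fixed rejection schedule remains optimal to first order along this whole curve, provided that its survivor sets come from covering designs.

The horizon limit is taken before the limit in $K$, and we do not determine the sharp constant for bounded $b$. The covering designs can be exponentially large, so we make no claim of computational efficiency or of good performance at small budgets. Proposition~\ref{prop:finite} holds for sub-Gaussian rewards, while the converses and the modified last stage use the Gaussian model.

\appendix

\section{Change of measure and forced sampling}\label{app:measure}

We start with a standard consequence of H\"older's inequality.

\begin{lemma}[Change of measure on an event]\label{lem:holder}
Let $G$ be an event determined by the seed and the history of a run, and let $v>0$. If $Y:=\frac12\sum_iN_i(T)(P_i-P_i')^2\le v$ on $G$, then
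\[
 \sqrt{-\log\Prob_{\bP}(G)}\ge\sqrt{-\log\Prob_{\bP'}(G)}-\sqrt v .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the sum over all pulls of $(P_i-P_i')(X-P_i')$, where $i$ is the arm pulled and $X$ is its reward. The likelihood ratio of $\bP'+q(\bP-\bP')$ to $\bP'$ is $e^{qZ-q^2Y}$, which has mean one under $\bP'$. For $q>1$, H\"older's inequality gives
\[
 \Prob_{\bP}(G)=\E_{\bP'}\bigl[e^{Z-Y}\mathbf 1_G\bigr]
 \le\Prob_{\bP'}(G)^{1-1/q}\,\E_{\bP'}\bigl[e^{qZ-qY}\mathbf 1_G\bigr]^{1/q}
 \le\Prob_{\bP'}(G)^{1-1/q}e^{(q-1)v}.
\]
Put $\alpha=-\log\Prob_{\bP'}(G)$. The claim is immediate if $\alpha\le v$ or $\alpha=\infty$. Otherwise take $q=\sqrt{\alpha/v}$, for which the right side is $\exp\{-(\sqrt\alpha-\sqrt v)^2\}$.
\end{proof}

\begin{lemma}[Finite sets of instances suffice]\label{lem:finite}
Let $L\ge2$ and $r>0$. Suppose that for every finite set $F$ of $L$-armed instances, some algorithm $\cB$ satisfies $H_1E_\cB\ge r$ on $F$. Then $R_L^\star\ge r$.
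\end{lemma}

\begin{proof}
Enumerate the instances with rational means, and let $\cB_j$ be the algorithm for the first $j$ of them. Choose $T_1<T_2<\cdots$ so that, for $T\ge T_j$, the error of $\cB_j$ on each of these $j$ instances is at most $\exp\{-(1-1/j)rT/H_1\}$. Let $\cB$ run $\cB_j$ when $T_j\le T<T_{j+1}$. Then $H_1E_\cB\ge r$ on every rational instance.

For any other instance $\bP$, take rational instances $\bP'\to\bP$ with the same best arm. Lemma~\ref{lem:holder}, applied to their common error event, gives
\[
 \sqrt{E_\cB(\bP)}\ge\sqrt{r/H_1(\bP')}-\|\bP-\bP'\|_\infty/\sqrt2\longrightarrow\sqrt{r/H_1(\bP)}.\qedhere
\]
\end{proof}

Fix $1\le L<K$. A \emph{placement} is an injection $\pi:\{L+1,\ldots,K\}\to[K]$. Sums over $s>L$ run up to $K$. A vector $u\in[0,\infty)^K$ \emph{serves} $\pi$ if $u_{\pi(s)}\ge c_s$ for every $s>L$. In that case its \emph{surplus} on $\pi$ is
\[
 W(u,\pi)=\sum_{s>L}\bigl(u_{\pi(s)}-c_s\bigr)\ge0 .
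\]

Given $\bP\in\R^L$ with a unique maximum and a large number $M$, define the $K$-armed instance $\bP^\pi$ as follows. Arm $\pi(s)$ is a \emph{decoy} with mean $-M^{2s}$. The other $L$ arms have means $P_1,\ldots,P_L$ in label order. Let $\bP^{\pi,s}$ be the same instance with the mean of arm $\pi(s)$ raised to $M^{2s+1}$. For large $M$, the best arm of $\bP^\pi$ is not a decoy, and the best arm of $\bP^{\pi,s}$ is $\pi(s)$.

\begin{lemma}[Decoys must be sampled]\label{lem:decoy}
Fix $K$, $L$, $\bP$ and $0<r<r'$. There is a function $\Gamma(M)\to\infty$ such that the following holds for all large $M$. If an algorithm has $H_1E_\cA\ge r'$ on every $\bP^{\pi,s}$, then for every $\pi$,
\[
 \Prob_{\bP^\pi}\bigl(J(T)\text{ is correct and }\bN(T)/(rT)\text{ does not serve }\pi\bigr)\le e^{-T\Gamma(M)+o(T)}.
\]
\end{lemma}

\begin{proof}
The event lies in the union over $s>L$ of
\[
 G_s=\{J(T)\ne\pi(s),\ N_{\pi(s)}(T)<rc_sT\}.
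\]
The instances $\bP^\pi$ and $\bP^{\pi,s}$ differ only at arm $\pi(s)$, by $d=M^{2s+1}+M^{2s}$. As $M\to\infty$, exactly $s-1$ gaps of $\bP^{\pi,s}$ are $(1+o(1))d$, and the others exceed $M^{2s+2}$. Hence $d^2H_1(\bP^{\pi,s})\to s-1$.

Under $\bP^{\pi,s}$, the event $G_s$ implies an error. Lemma~\ref{lem:holder} with $v=rTd^2/(s-1)$ gives
\[
 \liminf_{T\to\infty}\sqrt{\frac{-\log\Prob_{\bP^\pi}(G_s)}T}
 \ge d\left(\sqrt{\frac{r'}{d^2H_1(\bP^{\pi,s})}}-\sqrt{\frac r{s-1}}\right).
\]
The right side depends on neither $\pi$ nor the algorithm, and it tends to infinity with $M$. Let $\Gamma(M)$ be the square of its minimum over $s$.
\end{proof}

\section{The placements served by one allocation}\label{app:count}

For $0<x<1$, the function
\[
 z_x(s)=\frac{Kx^2}{1-x}\cdot\frac{K-s}{s^2}\qquad(0<s\le K)
\]
is decreasing and equals one at $s=xK$. Substituting $s=Ky$ gives
\begin{align}
 \int_0^{xK}\log z_x(s)\,ds&=K\int_0^x\left(\log\frac{1-y}{1-x}+2\log\frac xy\right)dy=K\beta(x),\label{eq:int1}\\
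 \int_{xK}^Kz_x(s)\,ds&=\frac{Kx^2}{1-x}\left(\frac{1-x}x+\log x\right).\label{eq:int2}
\end{align}

\begin{lemma}[Serving many placements forces a surplus]\label{lem:count}
Fix $L\ge1$. Under \eqref{eq:regime}, there is a nonnegative $w=(1-o(1))\phi(b/K)$ with the following property. If $u$ serves at least a fraction $e^{-b}$ of all placements, then $W(u,\pi)\ge w$ for every $\pi$ that it serves.
\end{lemma}

\begin{proof}
Let $y_s$ be the size of $\{i:u_i\ge c_s\}$, and put $\xi_s=\max\{y_s-s,0\}\le K-s$. These sets increase with $s$. Choosing $\pi(L+1),\pi(L+2),\ldots$ in turn shows that the fraction of placements served is
\[
 \prod_{s>L}\frac{y_s-s+L+1}{K-s+L+1}\le\prod_{s>L}p_s,
 \qquad p_s=\frac{\xi_s+L+1}{K-s+L+1}\in(0,1].
\]
Thus $b\ge-\sum_{s>L}\log p_s$.

Suppose that $u$ serves $\pi$. The number of ranks $j>L$ with $u_{\pi(j)}\ge c_s$ is at least $\max\{s-L,\ y_s-L\}=s-L+\xi_s$. With the convention $c_{K+1}=0$, summing over levels gives
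\[
 \sum_{j>L}u_{\pi(j)}\ge\sum_{s>L}(c_s-c_{s+1})(s-L+\xi_s)
 \ge\sum_{s>L}c_s+\sum_{s>L}\frac{2\xi_s}{s^2}.
\]

Put $x=\beta^{-1}(b/K)$ and $\lambda=Kx^2/(2(1-x))$. The two bounds combine to
\begin{equation}\label{eq:lagrange}
 b+\lambda W(u,\pi)\ge\sum_{s>L}\left(\frac{2\lambda\xi_s}{s^2}-\log p_s\right),
\end{equation}
and every summand is nonnegative. Define the increasing function
\[
 \psi(z)=\min_{0<p\le1}(zp-\log p)=\begin{cases}z,&0\le z\le1,\\1+\log z,&z>1.\end{cases}
\]
Since $\xi_s\ge p_s(K-s)-(L+1)$, the summand in \eqref{eq:lagrange} is at least $\psi(z_x(s))-2\lambda(L+1)/s^2$. Let $S=\lceil\sqrt b\rceil$, which eventually satisfies $L<S<K$. Keeping only the terms with $s>S$, and using that $\psi\circ z_x$ is nonnegative and decreasing, we get
\begin{equation}\label{eq:tail}
 b+\lambda W(u,\pi)\ge\int_{S+1}^K\psi(z_x(s))\,ds-\frac{2\lambda(L+1)}S .
\end{equation}

By \eqref{eq:int1}, \eqref{eq:int2} and the identity $xK=2\lambda(1-x)/x$,
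\[
 \int_0^K\psi(z_x(s))\,ds=xK+b+2\lambda\left(\frac{1-x}x+\log x\right)=b+\lambda g(x).
\]
By \eqref{eq:orders}, $z_x(s)=O(b^2/s^2)$, so the integral over $(0,S+1)$ is $O(\sqrt b\log b)$. Also $\lambda g(x)\ge Kx=\Theta(b)$. Therefore \eqref{eq:tail} yields
\[
 W(u,\pi)\ge g(x)\left(1-O\!\left(\frac{\log b}{\sqrt b}\right)\right)-\frac{2(L+1)}{\sqrt b},
\]
uniformly in $u$ and $\pi$. Since $g(x)=\phi(b/K)$ stays away from zero, this proves the lemma. For the finitely many remaining terms of the sequence, take $w=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
Take $L=1$ and $\bP=(0)$, so that the instances $\bP^\pi$ are the $K!$ relabelings of one instance. Let $w$ be given by Lemma~\ref{lem:count}, and choose $0<r<R_\cA$ with $1/r<2h_{K-1}+w$.

The coordinates of $u=\bN(T)/(rT)$ sum to at most $1/r$, and $\sum_{s>1}c_s=2h_{K-1}$. Thus $u$ has surplus less than $w$ on every placement that it serves. By Lemma~\ref{lem:count}, it serves less than a fraction $e^{-b}$ of all placements. The event that $u$ serves $\Pi$ therefore has probability at most $e^{-b}$ under the product of the laws of $\Pi$ and $\bN(T)$.

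For a fixed large $M$, its probability $p_T$ under the joint law tends to one, by Lemma~\ref{lem:decoy} and because $R_\cA>0$. The data-processing inequality gives
\[
 I(\Pi;\bN(T))\ge p_Tb+p_T\log p_T+(1-p_T)\log(1-p_T)\longrightarrow b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Fix $0<r<R$, and note that $R\le1/8$ by \eqref{eq:sandwich}. By Lemma~\ref{lem:decoy} with $L=1$, for large $T$ some menu contains a vector $\bN$ such that $\bN/(rT)$ serves a placement $\pi$. Let $n$ be the number of coordinates of $\bN$ above $2T/K$. The budget gives $n<K/2$. Every rank $s\ge2$ with $s-1<rK$ has $N_{\pi(s)}>2T/K$, so $n\ge j:=\lceil rK\rceil-1$.

The permutations of $\bN$ give at least $\binom Kn\ge\binom Kj\ge r^{-j}$ distinct vectors of the menu. Hence $b\ge(rK-1)\log(1/r)$. Let $r\uparrow R$.
\end{proof}

\section{Adding the surplus to the optimal cost}\label{app:reduction}

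We turn a $K$-armed algorithm into an $L$-armed one by simulating the decoys. The placement is chosen so that the decoys absorb a large part of the budget.

\begin{lemma}[Removing the decoys]\label{lem:reduction}
Let $2\le L<K$, $b\in[0,\infty]$ and $w\ge0$. Suppose that for every finite set $\mathcal U\subset[0,\infty)^K$ with $|\mathcal U|\le e^b$, there is a placement that no member of $\mathcal U$ serves with surplus less than $w$. Then
\[
 C_K(b)\ge C_L+\sum_{s>L}c_s+w .
\]
\end{lemma}

\begin{proof}
Fix $0<r<r'<R_K(b)$ and a $b$-adaptive algorithm $\cA$ with $R_\cA\ge r'$. Fix any $\gamma>0$ with $\gamma\ge1-r(\sum_{s>L}c_s+w)$. Let $F$ be a nonempty finite set of $L$-armed instances. Since $H_1(\bP^\pi)\to H_1(\bP)$ as $M\to\infty$, we can fix $M$ so large that, for all $\bP\in F$, Lemma~\ref{lem:decoy} applies and
\begin{equation}\label{eq:M}
 \min\left\{\frac{r'}{H_1(\bP^\pi)},\ \Gamma(M)\right\}\ge\frac r{H_1(\bP)}.
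\end{equation}

\paragraph{Fixing the seed and the placement.}
Let $\mathcal I$ be the finite set of all $\bP^\pi$ and $\bP^{\pi,s}$ with $\bP\in F$. For a given horizon, consider the sum over $\mathcal I$ of the ratio of the error conditional on the seed to the unconditional error, with $0/0=0$. Its mean is at most $|\mathcal I|$. Some seed therefore multiplies each error on $\mathcal I$ by at most $|\mathcal I|$. Fix such a seed for every $T$.

The resulting algorithm is deterministic and still has $H_1E\ge r'$ on $\mathcal I$. Apply the hypothesis to its menu at horizon $T$, divided by $rT$, and call the resulting placement $\pi_T$. Let $\mathcal S_T$ be the event that the recommendation is correct and $\bN(T)/(rT)$ serves $\pi_T$. There are finitely many placements, so Lemma~\ref{lem:decoy} and \eqref{eq:M} give
\begin{equation}\label{eq:success}
 \Prob_{\bP^{\pi_T}}(\mathcal S_T^c)\le\exp\{-rT/H_1(\bP)+o(T)\}\qquad(\bP\in F).
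\end{equation}
On $\mathcal S_T$ the surplus is at least $w$. The decoys then receive at least $rT(\sum_{s>L}c_s+w)$ pulls, and the other arms receive at most $\gamma T$.

\paragraph{The simulation.}
Define an $L$-armed algorithm $\cB$ with budget $T'$ as follows. It runs the deterministic algorithm at horizon $T=\lfloor T'/\gamma\rfloor$ with placement $\pi_T$. It generates the decoy rewards itself and forwards the other pulls to the real arms. If the run asks for more than $T'$ real pulls, or recommends a decoy, $\cB$ stops and recommends arm~$1$. Otherwise it follows the recommendation of the run.

On $\mathcal S_T$, algorithm $\cB$ is correct. By \eqref{eq:success}, $H_1E_\cB\ge r/\gamma$ on $F$. Since $F$ was arbitrary, Lemma~\ref{lem:finite} gives $R_L^\star\ge r/\gamma$, that is, $\gamma\ge rC_L>0$. This holds for every permitted $\gamma$, so
\[
 1-r\Bigl(\sum_{s>L}c_s+w\Bigr)\ge rC_L .
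\]
Divide by $r$ and let $r\uparrow R_K(b)$.
\end{proof}

\section{Cost and adaptivity of the balanced plan}\label{app:plan}

\begin{proof}[Proof of Proposition~\ref{prop:plan}]
Put $x_0=\ell_0/K$, so that $x_0\le(1-b^{-1/4})x$ and $x_0/x\to1$. The function $\beta$ is convex and vanishes at zero, and $|g'(y)|\le4/y^2$. Together with \eqref{eq:orders}, these facts give
\begin{equation}\label{eq:x0}
 K\beta(x_0)\le b-b^{3/4},\qquad g(x_0)=g(x)+o(1/x)=(1+o(1))\phi(b/K).
\end{equation}
Since $\log K\le3\log b$, the number of phases is $m=O(\varepsilon^{-1}\log K)=O(\sqrt b\log b)$.

\paragraph{Adaptivity.}
For $1\le s\le\ell_1$, let $k(s)$ be the last phase with $\ell_k\ge s$. Expanding the binomial coefficients and telescoping in $k$ gives
\[
 V-m\log(K+1)=\sum_{k=1}^m\sum_{s=1}^{\ell_k}\log\frac{\nu_{k-1}-s+1}{\nu_k-s+1}
 =\sum_{s=1}^{\ell_1}\log\frac{K-s+1}{\nu_{k(s)}-s+1}.
\]
Each term with $s\le L$ is at most $\log K$. For $s>L$, the denominator is at least $\xi(s)+1\ge\kappa s^2$. Replacing the numerators $K-s+1$ of these terms by $K-s$ changes their sum by at most $\log K$. Moreover, $(K-s)/(\kappa s^2)=z_{x_0}(s)$, which is decreasing and at least one on $(0,\ell_0]$. By \eqref{eq:int1} and \eqref{eq:x0},
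\[
 V\le(m+L+1)\log(K+1)+\int_0^{\ell_0}\log z_{x_0}(s)\,ds
 \le b-b^{3/4}+O(\sqrt b\log^2b).
\]
Hence $b-V\to\infty$.

\paragraph{Cost.}
If $\ell_k<s\le\ell_{k-1}$, then $s-1\le(1+\varepsilon)\ell_k$, and so $a_{\ell_k+1}\le(1+\varepsilon)^2a_s$. The difference $\nu_{k-1}-\nu_k$ is the sum of the positive numbers $1+\xi(s)-\xi(s-1)$ over these $s$. Thus
\begin{equation}\label{eq:U}
 \frac U{(1+\varepsilon)^2}\le\sum_{s=L+1}^{\ell_0}a_s+\sum_{s=L+1}^{\ell_0}\bigl(\xi(s)-\xi(s-1)\bigr)a_s .
\end{equation}
Since $a_s\ge2/(s-1)$, the first sum is at most $\sum_{s>L}a_s+2\log x_0$. Summation by parts and $\xi(s)\le\kappa s^2$ bound the second by
\[
 \kappa\ell_0^2a_{\ell_0}+\kappa\sum_{s=L+1}^{\ell_0-1}s^2(a_s-a_{s+1})
 =(4+o(1))\kappa\ell_0=(4+o(1))\frac{1-x_0}{x_0},
\]
because $sa_s\to2$ and $s^2(a_s-a_{s+1})\to2$. The right side of \eqref{eq:U} is therefore at most $\sum_{s>L}a_s+g(x_0)+o(1/x)$. Finally, $\varepsilon\sum_{s>L}a_s=O(\log b/\sqrt b)\to0$. The bound on $U$ now follows from \eqref{eq:orders} and \eqref{eq:x0}.
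\end{proof}

\section{A nearly optimal last stage}\label{app:finish}

The last stage must reuse the samples of the survivors, and its menu must not grow with $T$. We achieve both by storing rewards and releasing them on request, a device also used in delayed optimal tracking \citep{komiyama22}.

\begin{lemma}[Finishing with an $L$-armed algorithm]\label{lem:finish}
For each $L\ge2$ there is a finite $b_L$ such that, for every $K>L$ and every plan that ends at $L$,
\[
 C_K(V+b_L)\le U+C_L+5/L .
\]
\end{lemma}

\begin{proof}
Take an $L$-armed algorithm $\cB$ with cost at most $C_L+1/L$, and use it at horizon $T'=\lceil\tau(C_L+1/L)\rceil$. On each $L$-armed instance, its error is at most $\exp\{-\tau/H_1+o(\tau)\}$.

\paragraph{The algorithm.}
Run Algorithm~\ref{alg:csr}, and then run $\cB$ on $A_m$. Give $\cB$ the rewards of each arm from the \emph{start} of its stream. The first $\lceil\tau a_{L+1}\rceil$ of them are already stored. When $\cB$ requests a reward that is not stored, pull that arm $\lceil\tau/L^2\rceil$ more times. If this would take the total number of pulls of arms in $A_m$ above the cap $\tau(C_L+5/L)+2$, stop and recommend arm~$1$. Otherwise follow the recommendation of $\cB$.

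For large $\tau$ the initial store is below the cap, since $a_{L+1}\le3/L$ and $C_L\ge8$. The whole algorithm makes at most $\tau(U+C_L+5/L)+K+2$ pulls, and we choose $\tau$ so that this number equals $T$. For large $\tau$ there are at most $L^2C_L+5L+1$ refills, each on one of $L$ arms. The algorithm is therefore $(V+b_L)$-adaptive, with $b_L$ depending only on $L$. At the finitely many smaller horizons, use any fixed allocation.

\paragraph{The cap is rarely reached.}
Let $N_i'$ be the counts of the uninterrupted run of $\cB$. Suppose that $N_i'\ge\tau a_{L+1}$ for all arms but at most one. Each such arm is actually pulled at most $N_i'+\tau/L^2$ times, and the remaining arm at most $\tau a_{L+1}+1$ times. The total is at most $T'+\tau/L+\tau a_{L+1}+1$, which is within the cap.

Now fix a deterministic $L$-set $A\ni i^\star$ and run $\cB$ on its streams, without conditioning on $A_m=A$. For $j\in A$, let $G_j$ be the event that $\cB$ does not recommend $j$ and $N_j'<\tau a_{L+1}$. Raising the mean of $j$ by a large $d$ gives an $L$-armed instance $\bP'$ with best arm $j$, and $d^2H_1(\bP')\to L-1$ as $d\to\infty$. By Lemma~\ref{lem:holder},
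\[
 \liminf_{\tau\to\infty}\sqrt{\frac{-\log\Prob(G_j)}\tau}
 \ge d\left(\frac1{\sqrt{d^2H_1(\bP')}}-\sqrt{\frac{a_{L+1}}2}\right).
\]
Since $a_{L+1}/2=(L+1)/L^2<1/(L-1)$, the right side tends to infinity with $d$. Thus $\Prob(G_j)$ decays faster than every exponential in $\tau$.

\paragraph{The error.}
An error requires that $i^\star\notin A_m$, or that for some $L$-set $A\ni i^\star$ the run of $\cB$ on $A$ is wrong or lies in some $G_j$. The complexity of the instance restricted to $A$ is at most $H_1(\bP)$. By \eqref{eq:lost} and a union bound over the finitely many pairs $(A,j)$, the error is at most $\exp\{-\tau/H_1(\bP)+o(\tau)\}$. This gives the stated cost.
\end{proof}

\section{The trade-off curve and its consequences}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $L\ge2$. We first compare $C_K$ with $C_L$. The hypothesis of Lemma~\ref{lem:reduction} is trivial for $b=\infty$ and $w=0$. In the other direction, Lemma~\ref{lem:finish} applies to the plan $\nu_k=\ell_k=K-k$ that ends at $L$, for which $U=\sum_{s>L}a_s$. Since $\sum_{s>L}(a_s-c_s)\le4/L$, we obtain
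\begin{equation}\label{eq:split}
 C_L+\sum_{s>L}c_s\le C_K\le C_L+\sum_{s>L}a_s+\frac5L\le C_L+\sum_{s>L}c_s+\frac9L .
\end{equation}

Let $w$ be given by Lemma~\ref{lem:count}. A vector that serves some placement with surplus less than $w$ serves less than a fraction $e^{-b}$ of all placements. A set of at most $e^b$ such vectors therefore leaves some placement unserved. This verifies the hypothesis of Lemma~\ref{lem:reduction}, and \eqref{eq:split} gives
\[
 C_K(b)\ge C_K-9/L+(1-o(1))\phi(b/K).
\]
The theorem follows because $\phi(b/K)$ stays away from zero and $L$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the upper bounds remain. By passing to subsequences, we may treat two cases separately.

Suppose that $b\ge K^{1/3}$. Propositions~\ref{prop:finite} and~\ref{prop:plan} with $L=1$ give a deterministic $b$-adaptive algorithm with cost at most $D_K+(1+o(1))\phi(b/K)$. For fixed $L\ge2$, the balanced plan eventually has $V+b_L\le b$. Lemma~\ref{lem:finish} and \eqref{eq:split} then give
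\[
 C_K(b)\le C_L+\sum_{s>L}a_s+\frac5L+(1+o(1))\phi(b/K)\le C_K+\frac9L+(1+o(1))\phi(b/K),
\]
and $L$ is again arbitrary.

Suppose instead that $b<K^{1/3}$. Put $K_0=\lfloor b^2\rfloor$ and apply Proposition~\ref{prop:plan} to the pairs $(K_0,b)$ with $L=1$. Eventually $V\le b$. Since $D_{K_0}=O(\log b)$ and $\phi(b/K_0)\sim8K_0/b\sim8b$, the plan has $U+4\le(8+o(1))K_0/b$. As $K/K_0\to\infty$, the grouped algorithm of Proposition~\ref{prop:finite} has cost at most $(8+o(1))K/b=(1+o(1))\phi(b/K)$. This implies both upper bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
For (i), pass to a subsequence on which either $b/K\to0$ or $b/K\ge\delta>0$. In the first case, use Theorem~\ref{thm:main} together with $C_K\sim2\log K$ and $\phi(y)\sim8/y$. In the second, $C_K\le C_K(b)\le C_K(\delta K)=C_K+O(1)$ and $8K/b=O(1)$.

For (ii), take $b=cK/\log K$ with $c>0$ fixed. Part (i) gives $R_K(b)/R_K^\star\to c/(c+4)$. This limit increases strictly with $c$ and equals $\rho$ at $c=4\rho/(1-\rho)$. The claim follows because $R_K(b)$ is nondecreasing in $b$.

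For (iii), direct evaluation gives $\beta(0.673)>1.79$ and $g(0.673)>1.15$, so $\phi(1.79)>1.15$. Since $D_K-C_K<1.148$, Theorem~\ref{thm:lower} gives $C_K(1.79K)>D_K$ for all large $K$.
\end{proof}

\end{document}
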